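# How Far Must a Safe Policy Look Ahead? Sharp Bounds for Low-Rank MDPs Under Instantaneous Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When states can be unsafe, an action that satisfies an instantaneous hard constraint now may force a violation later. Shi, Liang and Shroff handle this in linear mixture Markov decision processes (MDPs) by looking ahead to the end of the episode, and they set linear MDPs aside as unsuitable. We ask how much look-ahead is needed, and find that linear MDPs are the favorable case. If a time-homogeneous kernel has rank $d$, then $d+1$ steps determine the safe states for every horizon $H$. A linear mixture MDP of dimension 3 can require all $H$ steps.

Our main result also covers the case where some risk is unavoidable. The policy that looks $\ell\gtrsim d\log d$ steps ahead incurs, over $H$ steps, at most $(CH/\ell)^d$ times the least expected number of violations achievable over $\ell$ steps. This is tight up to the absolute constant $C$. It has no additive term, and it does not depend on the number of states, on mixing times or on the smallest transition probability. The key is a new inequality for value iteration with nonnegative costs, $Q_{\ell+1}\le(1+160d/\ell)\,Q_\ell$. As an application, we learn policies that are safe over long horizons from short episodes.

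## 1 Introduction

An instantaneous hard constraint asks a reinforcement learning (RL) agent to keep a safety value below a threshold at every step. If every state offers a safe action, the constraint can be checked one step at a time. This fails once states can be unsafe. A car may break no rule at this moment and still be too fast to stop at the next junction.

Shi, Liang and Shroff [1] address this with *safe subgraphs*. Their algorithm admits an action only after a backward recursion over all remaining steps has found a safe continuation. They work with linear mixture MDPs. They exclude the linear MDPs of [2] on the ground that these are ergodic, so that unsafe states cannot be avoided. However, a linear MDP need not be ergodic, since every finite MDP is one. This leaves open what low rank implies for safe subgraphs.

The depth of the recursion matters because a deployment is usually much longer than anything that can be planned or tested. A controller that looks $\ell$ steps ahead may enter a trap of depth $\ell+1$. Random transitions add a second danger. A risk that is minute over $\ell$ steps may be large over $H$ steps, and a planner that minimizes the $\ell$-step risk gains by pushing failures just past its horizon.

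We therefore ask: *how many steps of look-ahead determine the safe subgraphs, and how much risk can be hidden beyond a given look-ahead?*

### 1.1 Our Contributions

We answer both parts for time-homogeneous MDPs whose kernel has rank $d$. Write $v_n(s)$ for the least expected number of violations in $n$ steps from state $s$.

- Safe states and actions are determined by $d+1$ steps of look-ahead. With fewer steps, $v_H/v_\ell$ can be infinite. No bound in terms of the dimension holds for linear mixture MDPs.
- For $\ell\gtrsim d\log d$, one more step multiplies the optimal risk by at most $1+O(d/\ell)$, at every state and however small that risk is. This rate is optimal.
- Re-planning at depth $\ell$ has $H$-step risk at most $(CH/\ell)^d v_\ell$. No policy can guarantee a factor below $(H/\ell)^d$.
- A policy that is safe over $H$ steps can be learned from episodes of length $O(\ell)$. The cost grows as $(H/\ell)^{\Theta(d)}$.

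The second item is the main technical result, and it faces two difficulties.

**Difficulty I:** *optimal values obey no linear recurrence.* Known growth bounds concern a fixed Markov chain, while the optimal plan changes with the horizon. We instead follow a one-parameter family of inequalities that the Bellman operator preserves.

**Difficulty II:** *risk lives on arbitrarily many scales.* An estimate in the supremum norm says nothing about states whose risk is far below the maximum, and there may be infinitely many such states. We attach $d$ nondecreasing "singular values" to the value function, and charge changes of scale to them.

### 1.2 Related Work

To our knowledge, the look-ahead needed for safety has not been bounded in terms of the rank before.

**Instantaneous hard constraints:** The results for linear MDPs in [3, 4, 5] assume a safe action at every state, so they need no look-ahead. Safe subgraphs are used in [1], and [6] relates their structure to regret. Thomas, Luo and Ma [7] *assume* that irrecoverable states fail within a bounded time. A related parameter, the lag, appears in [8].

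**Receding-horizon control:** Grüne and Rantzer [9] derive closed-loop guarantees from a comparison of consecutive value functions, and we borrow this strategy. They obtain the comparison by assuming that values are bounded by a multiple of the stage cost. That assumption fails for violation costs, which vanish at states that still carry risk.

**Growth in the horizon for a fixed chain:** The steepest-increase theorem [10, 11] says that $f(t)/t^{d-1}$ is nonincreasing for the absorption density $f$ of a continuous-time chain with $d$ transient states. In discrete time, a hitting time of a $d$-state chain equals $t$ with probability at most $d/t$ [12]. Li, Wang and Yang [13] show that quadrupling the horizon multiplies reaching probabilities by at most $\exp(O(|\mathcal S|\log|\mathcal S|))$. Our Theorem 3 gives $\exp(O(d))$, with the rank in place of $|\mathcal S|$ and with optimal control.

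**Low-rank MDPs:** The closest results are [14] and [15]. Dann et al. [14] use the Cayley–Hamilton theorem to extrapolate the rewards of a fixed stationary policy. Our Lemma 5 adapts their argument, and our lower bounds use slowly advancing chains as theirs do. Extrapolation alone does not show that any stationary policy has risk comparable to $v_\ell$. Zhang et al. [15] prove $\sum_h\|V_h^*-V_{h+1}^*\|_\infty\le\mathrm{poly}(d)$ when total rewards are at most 1. That bound is additive, whereas our Theorem 2 is pointwise and multiplicative.

## 2 Problem Formulation

### 2.1 Low-Rank MDPs Under Instantaneous Hard Constraints

The state space $\mathcal S$ is any measurable space. The action set $\mathcal A$ is finite, only so that minima are attained and measurable. The next-state law $P(\cdot|s,a)$ has mass at most 1, and any missing mass ends the episode. We write $Pf(s,a)=\int f\,dP(\cdot|s,a)$.

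**Instantaneous hard constraint:** As in [1], a transition is safe if $c(s,a,s')\le\bar c$. Let $q(s,a)$ be the probability that the next transition is unsafe. We assume nothing about its form, and allow any measurable $q:\mathcal S\times\mathcal A\to[0,1]$. For example, $q$ may instead indicate that an *estimated* constraint fails.

**Rank:** Let $\mathcal Z$ be the linear span of the measures $P(\cdot|s,a)$, with the total-variation norm $\|z\|=|z|(\mathcal S)$. The rank is $d=\dim\mathcal Z\ge1$. Our upper bounds remain valid if $d$ is replaced by a larger integer.

A linear MDP, $P(\cdot|s,a)=\langle\phi(s,a),\mu(\cdot)\rangle$, has rank at most its feature dimension. The linear mixture model of [1], $P(s'|s,a)=\langle\mu^*,\phi(s,a,s')\rangle$ and $c=\langle\gamma^*,\phi\rangle$, does not limit the rank.

Unlike [1], we take $P$ and $c$ to be the same at every step. This is necessary. Two parallel deterministic tracks have rank 2, and a step-dependent constraint can make one of them unsafe at step $H$ only.

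### 2.2 Safe Subgraphs and Performance Metric

The $n$-step *risk* of a policy $\pi$ is
$$J_n^\pi(s)=\mathbb E^\pi\Big[\sum_{h=1}^n q(s_h,a_h)\,\Big|\,s_1=s\Big].$$
It is the expected number of violations, so it bounds the probability of any violation. The optimal risk $v_n=\min_\pi J_n^\pi$ satisfies
$$v_0=0,\qquad Q_n=q+Pv_{n-1},\qquad v_n(s)=\min_aQ_n(s,a).$$
The index counts remaining steps, and $0\le v_n\le v_{n+1}\le n+1$.

We have $Q_n(s,a)=0$ exactly when $(s,a)$ is the root of a safe subgraph of depth $n$. This is the property that the backward recursion of [1] tests.

## 3 A Safe Policy with Bounded Look-Ahead

We study the stationary policy
$$\pi_\ell(s)\in\arg\min_aQ_\ell(s,a),$$
and we measure departures from it by $\mathrm{gap}(s,a)=Q_\ell(s,a)-v_\ell(s)\ge0$.

**Idea I: Re-planning at a fixed depth.** Near its end, an optimal $\ell$-step plan accepts actions whose consequences fall outside the plan. The policy $\pi_\ell$ executes only the first action and then plans again. It therefore induces a homogeneous Markov chain. The price is that it never follows the plan that justified its action.

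**Idea II: Using $v_\ell$ as a Lyapunov function for a short time.** If $Q_{\ell+1}\le\rho Q_\ell$, each re-planning step inflates the predicted risk by at most $\rho$. Iterating over the whole deployment would give $\rho^H$. We iterate for about $\ell/160$ steps and then extrapolate, which gives a polynomial in $H$.

**Idea III: Training where the re-planning policy goes.** When $P$ and $q$ are unknown, we call an $\ell$-step episodic learner $\mathcal L$ from states that its own first-step rule visits. This roll-in device comes from [16].

> **Algorithm 1: Learning from short episodes**
>
> For $k=1,\dots,K$:
>
> - *Step-1:* Obtain a deterministic Markov policy $\pi^k=(\pi^k_1,\dots,\pi^k_\ell)$ from $\mathcal L$.
> - *Step-2:* Draw $\tau$ uniformly from $\{0,\dots,\ell-1\}$. From $s_1$, use the rule $\pi^k_1$ for $\tau$ steps, reaching a state $x^k$.
> - *Step-3:* Run $\pi^k$ from $x^k$ for $\ell$ steps, and give this trajectory to $\mathcal L$.
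>
> Output the stationary policy $\hat\pi=\pi_1^k$ for a uniformly random $k$.

## 4 Theoretical Results

Throughout, let $\ell_0=160d+28d\ln d$.

### 4.1 Performance Guarantees and Lower Bounds

**Theorem 1 (Exact safety).** *There is a subspace $E\subseteq\mathcal Z$ such that, for every $n\ge d+1$,*
$$Q_n(s,a)=0\iff q(s,a)=0\ \text{ and }\ P(\cdot|s,a)\in E.$$
*If $\ell\ge d+1$ and $v_{d+1}(s_1)=0$, then almost surely $\pi_\ell$ never violates the constraint.*

Thus, in a linear MDP, the entire look-ahead reduces to testing whether $\phi(s,a)$ lies in one subspace. The proof is a dimension count, of a kind familiar from probabilistic automata [17]. It gives no information when the risk is small but positive. The next theorem covers that case.

**Theorem 2 (Growth of the optimal risk).** *The following hold at every state-action pair.*

*(i) If $\ell\ge\ell_0$, then $Q_{\ell+1}\le(1+160d/\ell)\,Q_\ell$.*

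*(ii) If $\ell\ge d+1$, then $Q_{\ell+1}\le(1+8^{3^d})\,Q_\ell$.*

Part (ii) serves only to locate the depth at which a finite factor first exists. The same proof gives both parts for the maximization of nonnegative rewards.

**Theorem 3 (Risk under bounded look-ahead).** *Let $H\ge\ell\ge\ell_0$. Every stationary deterministic policy $\pi$ satisfies*
$$J_H^\pi(s_1)\le\Big(\frac{10^4H}{\ell}\Big)^d\Big(v_\ell(s_1)+\mathbb E^\pi\sum_{h=1}^{\ell}\mathrm{gap}(s_h,a_h)\Big).\tag{1}$$
*In particular,*
$$J_H^{\pi_\ell}\le(10^4H/\ell)^d\,v_\ell\le(10^4H/\ell)^d\,v_H .$$
*For $H\geq\ell\ge d+1$, the same bounds hold with the factor $C_dH^d$, where $C_d$ depends only on $d$.*

Errors in the policy enter (1) only through its first $\ell$ steps. This is what makes short training episodes sufficient.

**Theorem 4 (Learning from short episodes).** *Let $\ell\ge\ell_0$, and suppose that episodes do not end early. Suppose that $\mathcal L$ guarantees*
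$$\mathbb E\sum_{k=1}^K\big[J_\ell^{\pi^k}(x^k)-v_\ell(x^k)\big]\le R_K$$
*for adaptively chosen starting states $x^k$. Then, for every $H\ge\ell$, Algorithm 1 achieves*
$$\mathbb E\,J_H^{\hat\pi}(s_1)\le(10^4H/\ell)^d\,\big(v_\ell(s_1)+\ell R_K/K\big).$$

For example, consider a linear MDP with known features and observed reward $1-q=\langle\theta,\phi\rangle$, where $\|\phi\|_2\le1$ and $\|\theta\|_2,\|\mu(\mathcal S)\|_2\le\sqrt d$ (Assumption A of [2]). By Theorem 3.1 of [2], with probability $1-p$, LSVI-UCB has regret $O(\sqrt{d^3\ell^4K}\log(2d\ell K/p))$ against adversarial starting states. Taking $p=1/K$ gives $R_K=\tilde O(\sqrt{d^3\ell^4K})$.

If a safe subgraph exists, then $\tilde O\big(d^3\ell^6(10^4H/\ell)^{2d}/\varepsilon^2\big)$ episodes of length below $2\ell$ yield expected $H$-step risk at most $\varepsilon$. The learner needs to know neither that subgraph nor the transition supports. The guarantee concerns deployment, and violations may occur during training.

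**Theorem 5 (Lower bounds).**

*(a) For every $d$, some MDP of rank $d$ has $v_d(s_1)=0<v_{d+1}(s_1)$.*

*(b) For $2\le d\le\ell\le H$, there is a sequence of MDPs of rank $d$ along which*
$$\frac{v_{\ell+1}(s_1)}{v_\ell(s_1)}\to1+\frac d{\ell+1-d},\qquad\frac{v_H(s_1)}{v_\ell(s_1)}\to\binom Hd\Big/\binom\ell d\ge\Big(\frac H\ell\Big)^d.$$
*Along another such sequence, $\liminf J_H^{\pi_\ell}(s_1)/v_H(s_1)\ge(H/\ell)^d$.*

*(c) Let $d\ge3$ and $H\ge4d$. There are two linear MDPs of dimension $d$, with the same features and with $v_H(s_1)=0$, that have the following property. Any learner using $K\le\frac12\big(H/(11m)\big)^{d-2}$ episodes of length $m$ outputs a policy with expected $H$-step risk at least $3/16$ in one of them.*

*(d) For every $H$, some linear mixture MDP of dimension 3 has $v_{H-1}(s_1)=0$ and $v_H(s_1)=1$. For linear mixture MDPs of dimension 3, the conclusion of (c) holds for every $K$ and every $m<H$.*

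### 4.2 Proof Sketch for Theorem 2

**Step-I: Solving difficulty I with a family of invariants.** Let $u_n=v_{n+1}-v_n\ge0$. Define two seminorms on $\mathcal Z$ by
$$N_n(z)=\int v_n\,d|z|,\qquad U_n(z)=\int u_n\,d|z|,$$
so that $N_{n+1}=N_n+U_n$. For $\lambda>0$, we measure growth in excess of the rate $\lambda$ in three ways:
$$g_n(\lambda)=\sup_s\,[u_n-\lambda v_n]_+,\qquad\hat g_n(\lambda)=\sup_{s,a}\,[Pu_n-\lambda Pv_n]_+,\qquad G_n(\lambda)=\max_{z\in\mathcal Z,\,\|z\|\le1}\big(U_n(z)-\lambda N_n(z)\big).$$
All three are nonnegative, continuous and nonincreasing in $\lambda$. Since $Q_{n+2}-Q_{n+1}=Pu_n$ and $Pv_n\le Q_{n+1}$,
$$Q_{n+2}\le(1+\lambda)Q_{n+1}+\hat g_n(\lambda).\tag{2}$$

**Lemma 1 (Invariants).** *For all $n\geq0$ and $\lambda>0$, we have $g_{n+1}(\lambda)\le\hat g_n(\lambda)\le G_n(\lambda)\le g_n(\lambda)$.*

We must show that the excess reaches exactly zero. Fix $\lambda_0\in(0,1/2]$, let $I=[\lambda_0,2\lambda_0]$, and suppose that
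$$G_{\ell-1}(2\lambda_0)>0.\tag{3}$$
Then $g_n$ and $G_n$ are positive on $I$ for all $n<\ell$. Split $I$ according to how quickly the excess decays:
$$\mathrm{Slow}_n=\{\lambda\in I:G_n(\lambda)\ge\tfrac34g_n(\lambda)\},\qquad\mathrm{Fast}_n=I\setminus\mathrm{Slow}_n.$$
We write $\operatorname{len}$ for Lebesgue measure.

**Step-II: Solving difficulty I by bounding the slow steps.** If the excess barely decays, then a set of states of substantial mass nearly attains it. Each time a state does so, its risk grows, and this lowers the growth rate it can have later.

**Lemma 2 (Slow steps).** *Under (3), $\sum_{n<\ell}\operatorname{len}(\mathrm{Slow}_n)\le36d$.*

**Step-III: Solving difficulty II by bounding the fast steps.** For most $\lambda$, the excess lies near the scale of one of $d$ singular values of $N_n$. These values only increase, and a fast step decreases the excess. Hence each of them accounts for few fast steps.

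**Lemma 3 (Fast steps).** *Under (3), $\sum_{n<\ell}\operatorname{len}(\mathrm{Fast}_n)\le\ell\lambda_0/4+\lambda_0d(36+7\ln d)+2d$.*

The two sums add up to $\ell\lambda_0$. For $\ell\ge\ell_0$, this forces $\lambda_0=O(d/\ell)$.

## 5 Conclusion

The look-ahead needed for safety is governed by the rank of the kernel, and is not bounded by the dimension of a linear mixture. The depth $d+1$ is exact. The growth rate $d/\ell$ and the factor $(CH/\ell)^d$ are optimal up to absolute constants, which we have not optimized. Two gaps remain. We do not know whether Theorem 2(i) holds from $\ell=O(d)$ onward, and the exponent of the learning cost is only located between $d-2$ and $2d$.

## Appendix A: Proof of Theorem 1

Let $S_n=\{s:v_n(s)=0\}$ and $E_n=\{z\in\mathcal Z:|z|(\mathcal S\setminus S_n)=0\}$. These are subspaces with $\mathcal Z=E_0\supseteq E_1\supseteq\cdots$. Moreover, $Q_{n+1}(s,a)=0$ if and only if $q(s,a)=0$ and $P(\cdot|s,a)\in E_n$.

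Thus $E_n$ determines $S_{n+1}$, and hence $E_{n+1}$, by a rule that does not depend on $n$. The sequence is therefore constant from its first repetition onward. Its dimension can drop at most $d$ times, so $E_n=E_d$ for all $n\ge d$. Take $E=E_d$.

Now let $\ell\ge d+1$, so that $S_\ell=S_{d+1}$. At any $s\in S_\ell$, the action $\pi_\ell(s)$ has $q=0$, and its next-state law lies in $E=E_\ell$. The process thus stays in $S_\ell$ almost surely and incurs no violation. ∎

## Appendix B: Proof of Lemma 1

Minimizing (2) over $a$ gives $v_{n+2}\le(1+\lambda)v_{n+1}+\hat g_n(\lambda)$, which is the first inequality. (Maximizing gives the same inequality for rewards.) The second holds because each $P(\cdot|s,a)$ is a nonnegative measure in the unit ball of $\mathcal Z$. The third holds because $\int(u_n-\lambda v_n)\,d|z|\le g_n(\lambda)\|z\|$. ∎

## Appendix C: Proof of Lemma 2

Call a state $s$ *active* at $(n,\lambda)$ if $u_n(s)-\lambda v_n(s)\ge g_n(\lambda)/2$. Let $A_{n,\lambda}$ be the set of active states, and let $I_n(s)$ be the closed set of $\lambda\in I$ at which $s$ is active.

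**Reduction to one state.** Take an Auerbach basis, that is, vectors $z_1,\dots,z_d$ in the unit ball of $\mathcal Z$ that maximize the absolute determinant. By Cramer's rule, every $z$ in the unit ball has coordinates in $[-1,1]$. Hence $|z|\le\mathfrak m:=\sum_i|z_i|$, and $\mathfrak m(\mathcal S)\le d$.

Let $\lambda\in\mathrm{Slow}_n$, and let $z$ attain $G_n(\lambda)$. Then
$$\tfrac34g_n(\lambda)\le\int(u_n-\lambda v_n)\,d|z|\le\tfrac12g_n(\lambda)+\tfrac12g_n(\lambda)\,|z|(A_{n,\lambda}).$$
So $\mathfrak m(A_{n,\lambda})\ge1/2$. By Tonelli's theorem,
$$\sum_{n<\ell}\operatorname{len}(\mathrm{Slow}_n)\le2\int\sum_{n<\ell}\operatorname{len}(I_n(s))\,\mathfrak m(ds).$$
It suffices to show that the inner sum is at most 18 for each $s$. Fix $s$ and drop it from the notation.

**Case 1: steps with $u_n\ge3\lambda_0v_n$.** Fix $\lambda\in I$. At such a step, $g_n(\lambda)\ge u_n-\lambda v_n\ge\lambda_0v_n$, so $v_n/g_n(\lambda)\le1/\lambda_0$. If $s$ is active at $(n,\lambda)$, then every later step $m<\ell$ satisfies
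$$\frac{v_m}{g_m(\lambda)}\ge\frac{v_n+u_n}{g_n(\lambda)}\ge\frac{v_n}{g_n(\lambda)}+\frac12.$$
Hence $\lambda$ belongs to $I_n$ for at most $2/\lambda_0+1$ steps of this case. Integrating over $I$, these steps contribute at most $2+\lambda_0\le3$.

**Case 2: steps with $u_n<3\lambda_0v_n$ and $I_n\neq\emptyset$.** Here $v_n>0$ and $r_n:=u_n/v_n\in(\lambda_0,3\lambda_0)$. With $b_n=\min I_n$, we have $I_n\subseteq[b_n,r_n]$.

List these steps as $n_1<n_2<\cdots$, and let $k=\lceil2/\lambda_0\rceil\le3/\lambda_0$. Each listed step multiplies $v$ by at least $1+\lambda_0$, and $(1+\lambda_0)^k\ge4$. Thus $v_m\ge4v_n$ for $n=n_j$ and $m=n_{j+k}$. By Lemma 1 and activity at $(n,b_n)$,
$$(r_m-b_n)v_m\le g_m(b_n)\le g_n(b_n)\le2(r_n-b_n)v_n.$$
It follows that $r_m-b_n\le(r_n-b_n)/2$, and so
$$\operatorname{len}(I_n)\le r_n-b_n\le2(r_n-r_m).$$
This telescopes along each residue class of $j$ modulo $k$. The terms of a class other than the last sum to at most $4\lambda_0$, and the last is at most $\lambda_0$. Case 2 therefore contributes at most $5\lambda_0k\le15$. ∎

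## Appendix D: Proof of Lemma 3

For a seminorm $N$ on $\mathcal Z$, define the Courant–Fischer values
$$\sigma_i(N)=\min_{\dim F=i}\ \max_{z\in F,\,\|z\|\le1}N(z),\qquad0\le i\le d,$$
where $F$ ranges over subspaces of $\mathcal Z$. The minimum is attained by compactness. These values are nondecreasing in $i$ and in $N$, and $\sigma_0=0$. We first give an auxiliary lemma.

**Lemma 4 (Splitting).** *Let $F$ be an $i$-dimensional subspace on which $N\le\eta\|\cdot\|$. Every $z$ with $\|z\|\le1$ can be written as $z=e+w$ with $e\in F$ and $\|e\|\le2$, where either $w=0$, or $i<d$ and*
$$\sigma_{i+1}(N)\le2\eta+N(w)/\|w\|.$$

*Proof.* Let $e$ be a nearest point of $F$ to $z$. Then $\|w\|\le1$ and $\|e\|\le2$. Suppose $w\ne0$, so that $F+\mathbb Rw$ has dimension $i+1$. For $x=e'+\alpha w$ with $e'\in F$, the choice of $e$ gives $|\alpha|\|w\|\le\|x\|$. Hence $\|e'\|\le2\|x\|$, and $N(x)\le(2\eta+N(w)/\|w\|)\|x\|$. ∎

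Let $R=40d$. For each $n<\ell$ and $\lambda\in I$, fix a maximizer $z_{n,\lambda}$ of $G_n(\lambda)$, and put $y_n(\lambda)=N_n(z_{n,\lambda})$. Call $(n,\lambda)$ *regular* if
$$y_n(\lambda)\le R^2G_n(\lambda)/\lambda_0.$$
We use repeatedly that, by homogeneity,
$$U_n(x)\le\lambda N_n(x)+G_n(\lambda)\|x\|\qquad\text{for all }x\in\mathcal Z.\tag{4}$$

**Step-a: for each $n$, the irregular $\lambda$ are covered by intervals of total length at most $\lambda_0/4$.**

Drop the index $n$, and write $\sigma_i=\sigma_i(N_n)$. An irregular $\lambda$ has $0<y(\lambda)\le\sigma_d$, so $\sigma_i<y(\lambda)\le\sigma_{i+1}$ for a unique $i\in\{0,\dots,d-1\}$. Call it *near* if $y(\lambda)\le R\sigma_i$, and *far* otherwise. This gives $2d$ classes. Take $\lambda'<\lambda$ in one class, and write $z=z_\lambda$ and $y=y(\lambda)$.

In a near class, $\sigma_i>0$. Since $U(z)\ge\lambda y$,
$$(\lambda-\lambda')\sigma_i\le U(z)-\lambda'y\le G(\lambda')\le\lambda_0y(\lambda')/R^2\le\lambda_0\sigma_i/R.$$
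So the class has diameter at most $\lambda_0/R$.

In a far class, apply Lemma 4 to $z$ and a subspace attaining $\sigma_i$, with $\eta=\sigma_i<y/R$. Then $N(e)\le2y/R$ and $N(w)\le(1+2/R)y$. Since $2\eta\le\sigma_{i+1}/2$, the lemma also gives $\|w\|\le3y/\sigma_{i+1}$. Irregularity gives $G(\lambda)\le\lambda_0y/R^2$ and $G(\lambda')\le\lambda_0\sigma_{i+1}/R^2$. Applying (4) to $e$ at $\lambda$ and to $w$ at $\lambda'$,
$$\lambda y\le U(e)+U(w)\le\Big(\frac{4\lambda_0y}R+\frac{2\lambda_0y}{R^2}\Big)+\Big(\lambda'y+\frac{4\lambda_0y}R+\frac{3\lambda_0y}{R^2}\Big).$$
So the class has diameter at most $9\lambda_0/R$. The diameters of all classes sum to at most $10d\lambda_0/R=\lambda_0/4$.

**Step-b: every regular $(n,\lambda)$ has a label $j\in\{1,\dots,d\}$ such that**
$$\sigma_j(N_n)\le3R^2G_n(\lambda)/\lambda_0\qquad\text{and}\qquad\sigma_j(N_{n+1})>G_n(\lambda)/4.\tag{5}$$

Write $G=G_n(\lambda)>0$. Let $i\ge0$ be the largest index with $\sigma_i(N_{n+1})\le G/4$, and let $F$ attain $\sigma_i(N_{n+1})$. Apply Lemma 4 to $z_{n,\lambda}$ and $F$, with $N=N_n$ and $\eta=G/4$. Since $\lambda\le1$,
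$$U_n(e)+\lambda N_n(e)\le N_{n+1}(e)\le G/2.$$
The triangle inequality gives $U_n(w)-\lambda N_n(w)\ge G/2$, so $\|w\|\ge1/2$ by (4). Hence $i<d$, and
$$\sigma_{i+1}(N_n)\le G/2+2N_n(w)\le G/2+2\big(y_n(\lambda)+G/2\big)\le3R^2G/\lambda_0.$$
By the maximality of $i$, the label $j=i+1$ satisfies (5).

**Step-c: counting.**

Fix $\lambda$ and $j$. Let $n_1<\dots<n_p$ be the steps at which $\lambda$ is fast and regular with label $j$. By Lemma 1, $G_{n_t}<\frac34g_{n_t}\le\frac34G_{n_{t-1}}$. If $p\ge2$, then (5) gives
$$\frac{G_{n_1}}4<\sigma_j(N_{n_1+1})\le\sigma_j(N_{n_p})\le\frac{3R^2}{\lambda_0}\Big(\frac34\Big)^{p-1}G_{n_1}.$$
Therefore
$$p\le1+\frac{\ln(19200\,d^2/\lambda_0)}{\ln(4/3)}\le36+7\ln d+\frac2{\lambda_0}.$$
Sum over the $d$ labels and integrate over $\lambda\in I$. The parts of the sets $\mathrm{Fast}_n$ outside the intervals of Step-a have total length at most $\lambda_0d(36+7\ln d)+2d$. Those intervals add at most $\ell\lambda_0/4$. ∎

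## Appendix E: Proof of Theorem 2

**(i)** Let $\lambda_0=80d/\ell\le1/2$, and suppose that (3) holds. Since $\ell\ge\ell_0$, we have $d(36+7\ln d)\le\ell/4$. Lemmas 2 and 3 then give
$$80d=\ell\lambda_0\le38d+\ell\lambda_0/2=78d,$$
a contradiction. So $G_{\ell-1}(160d/\ell)=0$, and the claim follows from Lemma 1 and (2).

**(ii)** The $d+1$ functionals $z\mapsto\int u_j\,dz$, for $0\le j\le d$, are linearly dependent on $\mathcal Z$. So the nonnegative functions $D_j=Pu_j$ satisfy a nontrivial relation $\sum_{j=0}^d\alpha_jD_j=0$.

Let $\omega_j=8^{3^j}$. Choose $k$ to maximize $|\alpha_k|\omega_k$, and put $\lambda=\omega_k\ge8$. The relation gives
$$D_k\le\sum_{j\ne k}(\lambda/\omega_j)D_j.\tag{6}$$

Suppose $\hat g_k(\lambda)>0$. Work at a pair $(s,a)$ where $D_k-\lambda Pv_k>\hat g_k(\lambda)/2$. There $D_k>0$ and $\sum_{j<k}D_j=Pv_k\le D_k/\lambda$. So the terms with $j<k$ contribute at most $D_k/8$ to (6).

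For $j\ge k$, Lemma 1 gives $D_j\le Y_j:=\lambda Pv_j+2D_k$. Also $Y_k\le3D_k$ and $Y_{j+1}=Y_j+\lambda D_j\le(1+\lambda)Y_j$. Hence $D_{k+i}\le3(1+\lambda)^iD_k$. Since $\lambda/\omega_{k+i}=\lambda^{1-3^i}\le\lambda^{-2i}$, the terms with $j>k$ contribute at most
$$3D_k\sum_{i\ge1}(9/64)^i<D_k/2.$$
This contradicts (6). Thus $\hat g_k(\omega_k)=0$, and by monotonicity $\hat g_{\ell-1}(\omega_d)=0$ for all $\ell\ge d+1$. Now apply (2). ∎

## Appendix F: Proofs of Theorems 3 and 4

The next lemma is a blocked form of the extrapolation argument in [14].

**Lemma 5 (Extrapolation).** *For every stationary deterministic policy $\pi$ and all integers $k,H\ge1$,*
$$J_H^\pi\le\big(2e(1+H/(kd))\big)^d\,J^\pi_{1+kd}.$$

*Proof.* Fix $s_1$. The one-step transition operator $T$ of $\pi$ maps $\mathcal Z$ into itself and does not increase the norm. So the eigenvalues $\theta_1,\dots,\theta_d$ of $T^k$ on $\mathcal Z$ have modulus at most 1. Let $\nu\in\mathcal Z$ be the law of $s_2$, and put
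$$y_j=J^\pi_{1+(j+1)k}(s_1)-J^\pi_{1+jk}(s_1)=\int J_k^\pi\,d(T^{jk}\nu)\ge0.$$

Let $\Pi(x)=\prod_i(1-\theta_ix)$. By the Cayley–Hamilton theorem, $\Pi(x)\sum_jy_jx^j$ is a polynomial of degree less than $d$. The moduli of its coefficients sum to at most $2^d\sum_{j<d}y_j$. The coefficients of $1/\Pi(x)$ are bounded in modulus by those of $(1-x)^{-d}$. Hence
$$\sum_{j<m}y_j\le2^d\binom{m+d-1}d\sum_{j<d}y_j.$$
Add $J_1^\pi(s_1)$ to both sides, take $m=\lceil H/k\rceil$, and use $\binom nd\le(en/d)^d$. ∎

**Proof of Theorem 3.** Let $\rho$ be the factor from Theorem 2, so that $Q_{\ell+1}\le\rho Q_\ell$. Define $X_n=J_n^\pi(s_1)+\mathbb E^\pi v_\ell(s_{n+1})$, where terms after the end of the episode are zero. Then $X_0=v_\ell(s_1)$, and
$$X_{n+1}=J_n^\pi(s_1)+\mathbb E^\pi Q_{\ell+1}(s_{n+1},a_{n+1})\le\rho\big(X_n+\mathbb E^\pi\mathrm{gap}(s_{n+1},a_{n+1})\big).$$
Let $B$ denote the last bracket in (1). By induction, $J_n^\pi(s_1)\le\rho^nB$ for all $n\le\ell$.

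If $\ell\ge\ell_0$, take $\rho=1+160d/\ell\le2$ and $k=\lfloor\ell/(160d)\rfloor\ge1$. Then $\ell/320\le kd\le\ell/160$, so $\rho^{1+kd}\le2e^d$. Lemma 5 gives
$$J_H^\pi(s_1)\le2\,(642e^2H/\ell)^dB\le(10^4H/\ell)^dB.$$
For general $\ell\ge d+1$, take $k=1$ and $\rho=1+8^{3^d}$. Finally, $\pi_\ell$ has zero gap, and $v_\ell\le v_H$. ∎

**Proof of Theorem 4.** Since $J_\ell^{\pi^k}(x)\ge Q_\ell(x,\pi_1^k(x))$ for every $x$, we have
$$\mathbb E\sum_k\mathrm{gap}(x^k,\pi_1^k(x^k))\le R_K.$$
Given $\pi^k$, the state $x^k$ is the state at a uniformly random step $h\le\ell$ of the stationary policy $\pi_1^k$. So the gap term in (1) for that policy equals $\ell\,\mathbb E[\mathrm{gap}(x^k,\pi_1^k(x^k))\mid\pi^k]$. Apply (1) to each $\pi_1^k$ and average over $k$. ∎

## Appendix G: Proof of Theorem 5

Each construction is a chain $0,1,\dots,k$ that starts at 0. From $i<k$, the state advances with probability $\epsilon$ and otherwise stays, whatever the action. State $k$ is absorbing, and $q=0$ at all other states.

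**(a)** Take $k=d$, $\epsilon=1$ and $q(k,\cdot)=1$. The next-state laws are the point masses at $1,\dots,d$, so the rank is $d$. The first violation occurs at step $d+1$.

**(b)** Take $k=d-1$, $\epsilon<1$ and $q(k,\cdot)=1$. The rank is $d$. As $\epsilon\to0$,
$$v_n(0)=\sum_{j<n}\Pr[\mathrm{Bin}(j,\epsilon)\ge d-1]=\binom nd\epsilon^{d-1}+O(\epsilon^d),$$
which gives both limits.

For the last claim, add an action at state 0 that ends the episode and has $q=(1+\epsilon)v_\ell(0)$. This is at most 1 for small $\epsilon$. The new action changes neither the rank nor $v_n$ for $n\le\ell$. The policy $\pi_\ell$ never takes it, while the optimal $H$-step risk becomes at most $(1+\epsilon)v_\ell(0)$.

**(c)** Take $k=d-2$ and $\epsilon=4k/H$. State $k$ has two actions, one with $q=1$ and one with $q=0$, and the two instances swap them. As features, use one unit vector for each state $i<k$ and one for each action at $k$.

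An episode of length $m$ reaches $k$ with probability at most
$$\binom mk\epsilon^k\le(4em/H)^k\le(11m/H)^k.$$
So with probability at least $1/2$, no training episode reaches $k$. On this event, the data have the same law in both instances.

In deployment, reaching $k$ takes $H/4$ transitions on average. By Markov's inequality, the policy must act at $k$ with probability at least $3/4$. Averaged over the two instances, its first action there is unsafe with probability $1/2$. The average risk is thus at least $\frac12\cdot\frac34\cdot\frac12=\frac3{16}$.

**(d)** Take $k=H-1$, $\epsilon=1$, two actions and $\bar c=1/2$. Let
$$\phi(s,a,s')=P(s'|s,a)\,\big(1,\ \mathbf 1[s=k,a=1],\ \mathbf 1[s=k,a=2]\big),\qquad\mu^*=(1,0,0).$$
For $\gamma^*=(0,1,1)$, the first violation occurs at step $H$ under every policy. For $\gamma^*=(0,1,0)$ and $\gamma^*=(0,0,1)$, a safe policy exists. Episodes shorter than $H$ never act at $k$, so they cannot distinguish these two instances. Any output therefore has risk at least $1/2$ in one of them. ∎
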